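# Shape, no scale, and an interval: sharp identification of a bounded tail observed through a non-additive kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent severity with density $Ls^\alpha(1+o(1))$ at $0$ is recorded through a biased, non-additive kernel with edge index $\beta$. Only the marginal law $Q$ of the record is observed. Qi (2026) proved that $Q$ determines $\alpha$, and constructed, for suitable class constants, two models with the same $Q$ but different scale $L$ and exceedance $p_\tau$. We determine how much is lost. For every choice of class constants and every observed law, the identified set of $L$ is $(0,\infty)$. When $Q$ has a positive density on an interval, the identified set of $(\alpha,L,p_\tau)$ is $\{\alpha\}\times(0,\infty)\times(p_-,p_+)$ up to the endpoints $p_\pm$, which are explicit. A known kernel always identifies $L$. It identifies $p_\tau$ if its amplitude near the moving edge is Hölder of order $\beta+1$. At every lower order, one known kernel and one observed law can be compatible with both $p_\tau<\varepsilon$ and $p_\tau>1-\varepsilon$. We also disprove Qi's conjecture that injectivity of the kernel is necessary for identifying the rate.

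## 1. Introduction

### 1.1 How much of the rate is lost

Let $S\ge0$ be the margin by which a system avoided failure, such as the time-to-collision of a traffic conflict. An instrument with a fixed resolution floor reports $Y\sim K(\cdot\mid S)$, and the analyst sees only the law $Q$ of $Y$. The targets are the shape $\alpha$ and scale $L$ in $f(s)=Ls^\alpha(1+o(1))$, and the probability $p_\tau=\mathbb P(S\le\tau)$.

Qi (2026) introduced this problem and proved a dichotomy whose halves have different strengths. The shape is identified for all class constants and at every member. The rate $(L,p_\tau)$ is shown to be unidentified only at specially constructed pairs, with the class constants chosen afterwards to contain them. This leaves open what a given $Q$ says about the rate, and what must be known about the instrument to recover it.

### 1.2 Model and results

We work in Qi's regularity class $\mathcal M_{\rm reg}$, with its axioms unchanged. The lower edge $\ell(s)$ of $K(\cdot\mid s)$ moves with slope in $[c_-,c_+]$, the mass within $h$ of that edge is of order $h^{\beta+1}$, and the bias is at most $\bar b$.

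Theorem 4.1 treats an unknown kernel. No observed law excludes any value of $L$. The exceedance lies between two explicit values of the distribution function of $Q$. If $Q$ has a positive density on an interval, every value strictly between them occurs together with every $L$.

Theorem 4.2 treats a known kernel. Here the two components of the rate separate: $L$ is always identified, whereas the guarantee for $p_\tau$ begins exactly at Hölder smoothness $\beta+1$.

### 1.3 Mechanism and the anchor

The axioms prescribe the profile of a conditional law at its edge, but that profile may carry arbitrarily little mass. We keep a thin layer along the edge and reassign the remaining observed mass to other latent values. Only support constraints limit this reassignment, and they produce the interval for $p_\tau$.

With the kernel fixed, the difference of two confounded latent laws solves a Volterra equation of the first kind. Its leading part damps frequency $\omega$ by $\omega^{-(\beta+1)}$. An amplitude of smoothness $\gamma$ can contain oscillations of size $\omega^{-\gamma}$, which can cancel the leading part when $\gamma<\beta+1$.

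### 1.4 Contributions

- **The identified set**, for all class constants (Theorem 4.1). This replaces the existential half of Qi's dichotomy by a universal and sharp statement.
- **The exact smoothness threshold for a known kernel**, including the critical order, for every real $\beta\ge0$ (Theorem 4.2).
- **Exact minimax risks**: $\infty$ for $L$ and $1/2$ for $p_\tau$, at every sample size (Corollary 4.3).
- **A disproof of Qi's Conjecture 4.9**, and a proof of the injectivity clause for the non-location kernels left open there (Section 4.1).

### 1.5 Positioning and outline

The model and the identification of $\alpha$ are Qi's. Our results concern the other two coordinates. Sections 2–4 give an example, the setup and the theorems. Section 5 constructs the rough kernel, and Sections 6–7 discuss related work and scope. The remaining proofs are in the Supplementary Material.

## 2. A motivating instance

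Qi's certified instance (Example S11.4 there) has $F(s)=s^2/9$ on $[0,3]$ and $Y=\frac45S+\frac3{10}+W$, with $W$ independent and uniform on $[0,\frac15]$. The constants are $\beta=0$, $\bar b=1$, $[c_-,c_+]=[\frac45,\frac{16}{15}]$, $\tau=\frac12$ and $\bar s_0=s_R=s_A=\frac94$. Two compatible values of $(L,p_\tau)$ are exhibited there, namely $(\frac29,\frac1{36})$ and $(\frac{32}{81},\frac4{81})$.

Direct integration gives $Q([0,\frac3{10}+h])=(75h^2-15h+1)/432$ for $\frac15\le h\le\frac{12}5$. The thresholds in Theorem 4.1 are $x_\tau=\frac7{10}$ and $y_\tau=\frac{23}{10}$. Up to the two endpoints, the identified set is therefore
$$\{1\}\times(0,\infty)\times\Bigl(\frac7{432},\frac{271}{432}\Bigr).$$
The same data and axioms allow any exceedance from about $1.6\%$ to about $62.7\%$.

## 3. Setup and the model class

### 3.1 The model pair and the axioms

A pair $(F,K)$ consists of a law $F$ on $[0,\infty)$ and a Markov kernel $K$ into $[0,\infty]$ with $K([0,\infty)\mid s)>0$ for all $s$. Its joint law is $\pi(ds,dy)=F(ds)K(dy\mid s)$. A superscript $Y$ denotes the second marginal, so $Q=KF=\pi^Y$. We write $\|N\|$ for the total mass of a measure $N$.

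Let $\ell(s)$ and $u(s)$ be the infimum and supremum of the finite part of $\operatorname{supp}K(\cdot\mid s)$. Put $w=u-\ell$ and $m(s)=\frac12(\ell(s)+u(s))-s$. The class constants satisfy
$$\beta\ge0,\quad \bar b<\infty,\quad 0<c_-\le c_+<\infty,\quad 0<\tau<s_R\le\bar s_0,\quad 0<s_A\le\bar s_0 .$$
Throughout, $\nu:=\beta+1$. The *members* of $\mathcal M_{\rm reg}$ are the pairs satisfying the following axioms.

- **A1.** $F(\{0\})=0$, and on $(0,\bar s_0)$ the law $F$ has a density with $f(s)=Ls^\alpha(1+o(1))$ as $s\downarrow0$, where $L>0$ and $\alpha\ge0$.
- **A2.** $w<\infty$ everywhere, and $K(\{\infty\}\mid s)=0$ for $s\le s_A$.
- **A3.** $|m|\le\bar b$ and $m\not\equiv0$.
- **A4.** $w(s)/s\to\infty$ as $s\downarrow0$.
- **A5.** With $\ell(0)$ read as $a:=\ell(0+)$, the map $\ell$ is nondecreasing, and its difference quotients on $[0,s_R]$ lie in $[c_-,c_+]$.
- **A6.** $K([\ell(s),\ell(s)+h]\mid s)/(c_K(s)h^\nu)\to1$ as $h\downarrow0$, uniformly in $s\in(0,s_R]$. Here $c_K$ is positive, and is bounded away from $0$ and $\infty$ near $s=0$.
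- **NA.** No law $\mu$ satisfies $K(\cdot\mid s)=\mu(\cdot-s)$ for $F$-a.e. $s$.

In terms of the *ceiling* $v(s):=2s+2\bar b-\ell(s)$, the bound in A3 reads
$$v(s)-4\bar b\le u(s)\le v(s).\tag{1}$$

### 3.2 Identified sets

Let $\Psi(Q)$ be the set of triples $(\alpha,L,p_\tau)$, with $p_\tau=F([0,\tau])$, over all members with observed law $Q$. We use one result of Qi (2026, Lemma 4.1 and Corollary 4.3). Every member satisfies
$$a=\min\operatorname{supp}Q,\qquad \lim_{h\downarrow0}\frac{\log Q([a,a+h])}{\log h}=\alpha+\beta+2.\tag{2}$$
Thus $Q$ determines $a$ and $\alpha$.

### 3.3 Smoothness at the edge

For $\gamma=j+\theta$, with $j\ge0$ an integer and $\theta\in(0,1]$, let $C^\gamma$ consist of the functions with bounded derivatives of orders $0,\dots,j$, those of order $j$ being $\theta$-Hölder. In particular, $C^1$ means bounded and Lipschitz. We set $t_+^\beta=t^\beta\mathbf 1\{t>0\}$.

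**Definition 3.1.** A kernel is *$\gamma$-smooth on $[0,T]$* if the following hold.

1. Its lower edge is nondecreasing on $[0,\infty)$, and is continuous and strictly increasing on $[0,T]$.
2. There are $d>0$ and an *amplitude* $\varphi\in C^\gamma(\mathbb R^2)$ such that, for each $s\in[0,T]$ and $x=\ell(s)$, we have $\varphi(x,x)>0$ and $K(\cdot\mid s)$ has density $(y-x)_+^\beta\varphi(x,y)$ on $\{y<x+d\}$.

Nothing is required of the conditional laws outside this strip.

## 4. Main results

Let $y_{\max}=\sup(\operatorname{supp}Q\cap[0,\infty))\in(a,\infty]$ and $d_\tau=2\tau-2\bar b-y_{\max}$. Define
$$x_\tau=\begin{cases}\max\{a+c_-\tau,\ d_\tau\},&d_\tau<a+c_+\tau,\\ d_\tau+2(s_R-\tau),&d_\tau\ge a+c_+\tau,\end{cases}\qquad y_\tau=2\bar b-a+(2-c_-)_+\tau,$$
$$p_-=Q([0,x_\tau]),\qquad p_+=Q([0,y_\tau]\cup\{\infty\}).$$
If $\tau\le\bar b$ or $y_{\max}=\infty$, then simply $x_\tau=a+c_-\tau$.

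**Theorem 4.1 (The identified set).** *Fix any class constants and any member of $\mathcal M_{\rm reg}$, with shape $\alpha$ and observed law $Q$.*

*(i) For every $L'\in(0,\infty)$, some member has observed law $Q$ and scale $L'$. The identified set of $(\alpha,L)$ is thus exactly $\{\alpha\}\times(0,\infty)$.*

*(ii) $\Psi(Q)\subseteq\{\alpha\}\times(0,\infty)\times[p_-,p_+]$.*

*(iii) If $Q$ is equivalent to Lebesgue measure on $(a,y_{\max})$, then*
$$\Psi(Q)\supseteq\{\alpha\}\times(0,\infty)\times(p_-,p_+),$$
*and $p_-<p_+$ unless both equal $1$.*

Qi's pair changes the edge slope and requires a bounded latent support. Theorem 4.1 needs neither feature. In particular, it applies when $c_-=c_+$, so that the edge is known on $[0,s_R]$.

**Theorem 4.2 (A known kernel).**

*(i) If $(F,K)$ and $(F',K)$ are members with $KF=KF'$, then $L=L'$.*

*(ii) If $K$ is $(\beta+1)$-smooth on $[0,T]$, then any two laws on $[0,\infty)$ with $KF=KF'$ agree on $[0,T)$. In particular, $p_\tau$ is identified when $T>\tau$.*

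*(iii) Fix any class constants with $\mathcal M_{\rm reg}\ne\varnothing$, any $\alpha\ge0$ and any $\varepsilon\in(0,\frac12)$. There are a kernel $K$, which is $\gamma$-smooth on $[0,s_R]$ for every $\gamma<\beta+1$, and members $(F_0,K)$, $(F_1,K)$ of shape $\alpha$ such that*
$$KF_0=KF_1,\qquad F_0([0,\tau])>1-\varepsilon,\qquad F_1([0,\tau])<\varepsilon .$$

**Corollary 4.3 (Minimax risks).** *Whenever $\mathcal M_{\rm reg}\neq\varnothing$, and for every i.i.d. sample size, the minimax mean absolute error over $\mathcal M_{\rm reg}$ is $\infty$ for $L$ and $\frac12$ for $p_\tau$.*

*Proof.* An estimator has the same law under two members with the same $Q$. By the triangle inequality, its two risks sum to at least the gap between the targets. Theorem 4.1(i) makes this gap arbitrarily large for $L$, and Theorem 4.2(iii) brings it arbitrarily close to $1$ for $p_\tau$. The constant estimator $\frac12$ has risk at most $\frac12$. ∎

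### 4.1 The anchored dichotomy

Qi's *candidate families* are known parametric families of kernels with strictly increasing edges and a severity bound $\bar s<\infty$, in which the edge determines the kernel. A *fiber* consists of the members with one given kernel of the family and $\operatorname{supp}F\subseteq[0,\bar s]$. Clause (C-b) asks that $F\mapsto KF$ be injective on laws on $[0,\bar s]$, for each $K$ in the family. Conjecture 4.9 of that paper asserts that $(L,p_\tau)$ is identifiable on every fiber if and only if (C-b) holds.

**Corollary 4.4 (Injectivity is not necessary).** *The conjecture is false for every choice of class constants with $\mathcal M_{\rm reg}\ne\varnothing$.*

*Proof.* Take the kernel of Proposition 5.2 with $\tau<T<s_*<s_R$, and the family $\{K\}$ with $\bar s=s_R$. Its single fiber contains two distinct latent laws with the same observed law, so (C-b) fails. Yet $K$ is $\nu$-smooth on $[0,T]$, so Theorem 4.2(i)–(ii) identifies $(L,p_\tau)$ on that fiber. ∎

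**Corollary 4.5 (Injectivity from smoothness).** *Clause (C-b) holds whenever the kernels of the family are $(\beta+1)$-smooth on $[0,\bar s]$.*

*Proof.* Two laws with the same image agree on $[0,\bar s)$ by Theorem 4.2(ii). They agree at $\bar s$ because both have total mass one. ∎

**Remark 4.6 (Non-location kernels).** Corollary 4.5 covers $K(\cdot\mid s)=\operatorname{Law}(\ell(s)+r(s)V)$, where $\ell,r$ are smooth, $\ell',r>0$, and $V\ge0$ has density $t^\beta\rho(t)$ near $0$ with $\rho\in C^\nu$ and $\rho(0)>0$. This includes Qi's corner witness.

Qi's ratio witness needs no smoothness. On its latent range it has the form $Y=(v_0S+W_1)/W_2$, with $v_0>0$ and independent jitters $W_1,W_2$ bounded away from $0$ and $\infty$. The characteristic functions of $\log W_2$ and $W_1$ are entire, so their real zeros are isolated. Cancelling the first determines the law of $\log(v_0S+W_1)$, and cancelling the second determines the law of $S$. This is Qi's argument for location kernels, applied twice.

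## 5. The witness kernel and the confounding pair

Write $\nu=k+\kappa$, with $k=\lfloor\nu\rfloor\ge1$ and $\kappa\in[0,1)$. For $r>0$, let $I^rg(y)=\Gamma(r)^{-1}\int(y-x)_+^{r-1}g(x)\,dx$, and similarly for measures. The operator $I^0$ is the identity.

### 5.1 A null function below the threshold

We build a sequence of wave packets in which each packet cancels the image of its right-hand neighbour.

**Lemma 5.1.** *Let $d>0$. There are a bounded function $g$, vanishing outside $(0,d)$, smooth on $(0,d)$ and taking both signs, and a function $\varphi\in\bigcap_{\gamma<\nu}C^\gamma(\mathbb R^2)$, such that*
$$\int(y-x)_+^\beta\,\varphi(x,y)\,g(x)\,dx=0\qquad\text{for all }y.\tag{3}$$
*Moreover, $|\varphi-1|\le\frac12$, and $\varphi(x,y)=1$ unless $0<x<\min(y,d)$.*

*Proof.* Fix a nonzero $\chi\in C_c^\infty((1,\frac32))$, and set
$$\omega_n=2^{n^2},\qquad B_n(x)=\chi(2^nx)\cos(\omega_nx),\qquad g_n=\omega_n^{-k-1}B_n^{(k+1)}.$$
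The $g_n$ have mean zero and are supported in the disjoint intervals $2^{-n}(1,\frac32)$. Leibniz's rule gives $\|B_n^{(j)}\|_\infty+\|g_n^{(j)}\|_\infty\le C_j\omega_n^j$. It also gives, on the $n$th interval,
$$g_n(x)=\chi(2^nx)\cos\bigl(\omega_nx+(k+1)\tfrac\pi2\bigr)+O(2^n/\omega_n).$$
By the Riemann–Lebesgue lemma, $\|g_n\|_2^2\sim2^{-n-1}\|\chi\|_2^2$.

Put
$$G_n(y)=\int(y-x)_+^\beta g_n(x)\,dx=\Gamma(\nu)\,\omega_n^{-k-1}I^\kappa B_n'(y).$$
If $\kappa>0$ and $B\in C_c^\infty$, split the integral at $y-x=r$ and integrate the far part by parts. This gives
$$\Gamma(\kappa)\|I^\kappa B'\|_\infty\le\kappa^{-1}r^\kappa\|B'\|_\infty+2r^{\kappa-1}\|B\|_\infty .$$
Taking $B=B_n^{(j)}$ and $r=1/\omega_n$, we obtain $\|G_n^{(j)}\|_\infty\le C_j\omega_n^{j-\nu}$. For $\kappa=0$ this bound is immediate.

Define
$$\varphi_n(x,y)=\frac{g_{n+1}(x)\,G_n(y)}{\|g_{n+1}\|_2^2\,(y-x)^\beta}\quad(y>x),\qquad\varphi_n(x,y)=0\quad(y\le x).$$
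On its support, $x\le\frac342^{-n}$ and $y\ge2^{-n}$, so $y-x\ge2^{-n-2}$. Hence $\varphi_n$ is smooth, and its derivatives of order $j$ are bounded by $C_j2^{n\nu}\omega_n^{-\nu}\omega_{n+1}^j$. Interpolation between consecutive orders yields
$$\|\varphi_n\|_{C^\gamma}\le C_\gamma\,2^{\,n\nu-\nu n^2+\gamma(n+1)^2},$$
which is summable for every $\gamma<\nu$.

Set $g=\sum_{n\ge n_0}g_n$ and $\varphi=1-\sum_{n\ge n_0}\varphi_n$. For large $n_0$ the size and support claims hold. Since the $g_n$ have disjoint supports, $\int(y-x)_+^\beta\varphi_n(x,y)g(x)\,dx=G_n(y)$. By dominated convergence, the integral in (3) equals $\sum G_n(y)-\sum G_n(y)=0$. ∎

### 5.2 The confounding pair

By Lemma S1.1, $\mathcal M_{\rm reg}\neq\varnothing$ implies $\bar b>(c_--1)_+s_R$. The next proposition with $s_*=\tau$ therefore proves Theorem 4.2(iii).

**Proposition 5.2.** *Suppose $\bar b>(c_--1)_+s_R$. Let $\alpha\ge0$, $\varepsilon\in(0,\frac12)$ and $0<T<s_*<s_R$. There are members $(F_0,K)$, $(F_1,K)$ of shape $\alpha$, with latent laws carried by $[0,s_R]$, such that*
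$$KF_0=KF_1,\qquad F_0([0,s_*])>1-\varepsilon,\qquad F_1([0,s_*])<\varepsilon.$$
*The edge of $K$ is strictly increasing. The kernel is $\gamma$-smooth on $[0,s_R]$ for all $\gamma<\nu$, and on $[0,T]$ for all $\gamma$.*

*Proof.* *Step 1: the edges.* Let $\ell(s)=c_-\min(s,s_R)+(s-s_R)_+$ and $4\rho=\inf(v-\ell)$. By hypothesis, $0<\rho\le\bar b/2$. Modify $v-\rho$ near $s_*$ to obtain a function $u$ that is smooth on $[0,s_R]$, equals a constant $U$ near $s_*$, and satisfies $v-2\rho<u<v$. These edges give $w\ge2\rho$ and $0<m<\bar b$.

Put $x_*=c_-s_*$ and $J=[x_*-d,x_*+d]$. Take $d<2\rho$ so small that $J\subset(c_-T,c_-s_R)$, that $u(s)=U$ whenever $\ell(s)\in J$, and that $x_*+3d<U$.

Take $g,\varphi$ from Lemma 5.1. After translating all variables, and changing the sign of $g$ if necessary, we have the following. The function $g$ vanishes off $J$, and $\varphi(x,\cdot)=1$ for $x\notin J$. Also, $g$ is smooth and positive on an open interval $J_0$ to the left of $x_*$, and smooth and negative on an open interval $J_1$ to its right.

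*Step 2: the kernel.* For $x=\ell(s)$, let $P_x$ be the law with density $(y-x)^\beta\varphi(x,y)/Z(x)$ on $(x,u(s))$, where
$$Z(x)=w(s)^\nu\int_0^1t^\beta\varphi(x,x+tw(s))\,dt .$$
Set $G=Zg$. The upper edge is constant on $J$, so (3) gives $\int P_x\,G(x)\,dx=0$. In particular, $\int G=0$.

Choose smooth probability densities $h_i$ compactly supported in $J_i$. For $M>0$, put $G_M=G+M(h_0-h_1)$. Let $\vartheta=G/G_M$ on $J_0\cup J_1$, and $\vartheta=1$ elsewhere. Then $0<\vartheta\le1$ and $\vartheta G_M=G$. With $R$ the uniform law on $[U-d,U]$, define
$$K(\cdot\mid s)=\vartheta(x)P_x+(1-\vartheta(x))R,\qquad x=\ell(s).$$
This kernel has edges $\ell$ and $u$, and
$$\int K(\cdot\mid\ell^{-1}(x))\,G_M(x)\,dx=\int P_x\,G(x)\,dx+R\int(G_M-G)\,dx=0.\tag{4}$$
On the strip of width $d$, its amplitude is $\vartheta(x)\varphi(x,y)/Z(x)$. For $x\in[0,\ell(s_R)]$ this is bounded below and lies in $C^\gamma$ for all $\gamma<\nu$. Off $J$ it equals the smooth function $\nu w^{-\nu}$, so it extends to $\mathbb R^2$. The smoothness claims follow, and uniform continuity of the amplitude gives A6. Axioms A2–A5 hold by Step 1.

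*Step 3: the latent laws.* The positive and negative parts of $G_M$ are $G^++Mh_0$ and $G^-+Mh_1$, and they have equal integrals. Normalize them and transport them by $\ell^{-1}$ to laws $H_0$ and $H_1$. Let $F_\alpha$ have density proportional to $s^\alpha$ on $[0,s_R]$, and set
$$F_i=\tfrac\varepsilon2F_\alpha+(1-\tfrac\varepsilon2)H_i .$$
Then A1 holds, and $KF_0=KF_1$ by (4). Near $s_*$, both laws have positive density and the width is strictly decreasing, so NA holds. As $M\to\infty$, $H_0([0,s_*])\to1$ and $H_1([0,s_*])\to0$. A large $M$ gives the stated inequalities. ∎

## 6. Related work

### 6.1 Tails and partial identification under measurement error

Qi (2026) is the closest work. Goldenshluger and Tsybakov (2004) study endpoint estimation under additive error, where the exponent $\alpha+\beta+2$ also appears. Bounds derived from support restrictions are a standard device in partial identification (Manski, 2003), and Theorem 4.1(ii) is of that kind. Meza (2026) develops computable outer bounds for general measurement models. The work in Theorem 4.1 lies in attaining the bounds while keeping $Q$ fixed and A6 uniform.

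### 6.2 Volterra and Abel equations

For smooth amplitudes, uniqueness follows from the classical reduction to an equation of the second kind (Gorenflo and Vessella, 1991). Our argument for integer $\beta$ is that reduction. For exponents $\beta\in(-1,0]$, de Hoop and Ilmavirta (2017, Theorem 12) prove injectivity on $L^1$ when the amplitude is Lipschitz near the diagonal and nonzero on it. We use the same passage from local to global uniqueness. The inversion formula in Section S5 is Marchaud's (see Samko, Kilbas and Marichev, 1993).

Non-uniqueness for equations of the first kind is a known phenomenon; see Komissarova and Chashchin (2012). Accumulating packets of increasing frequency are familiar from counterexamples to unique continuation, such as that of Pliś (1963).

### 6.3 Relation to the present paper

To our knowledge, Theorem 4.1 is new, as is the threshold $\beta+1$ for general $\beta$ with uniqueness at the critical non-integer order. We claim no novelty for uniqueness at integer orders, or for the bare possibility of non-uniqueness at $\beta=0$.

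## 7. Discussion and scope

The three coordinates need different information. The shape needs only $\beta$. The scale is unrestricted by $Q$, but is recovered from any known kernel in the class. The exceedance is bounded by $Q$ alone, yet can remain almost arbitrary when the kernel is known.

We do not decide whether the endpoints $p_\pm$ are attained, and we claim sharpness of the interval only under the density hypothesis of Theorem 4.1(iii). The threshold in Theorem 4.2 concerns Hölder classes, and individual rough kernels can still be injective. No estimation rates are claimed in the identified cases.

# Supplementary Material

Edge maps are monotone, hence Borel, so all kernels constructed below are measurable.

## S1. Edge facts and the outer bounds

Call a pair a *weak member* if it satisfies A2, A5, A6, the bound $|m|\le\bar b$, and A1 with the asymptotic equality relaxed to $f(s)\asymp s^\alpha$.

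**Lemma S1.1.** *For a weak member there is $\eta>0$ such that, for $s\in(0,s_R]$ and $0<h\le\eta$,*
$$K([\ell(s),\ell(s)+h]\mid s)\le3(h/\eta)^\nu,\qquad K((\ell(s)+h/4,\ell(s)+h]\mid s)>0.$$
*Consequently, $\ell(s)\le s+\bar b-\eta/8$ on $(0,s_R]$, $a<\bar b$, and $\bar b>(c_--1)_+s_R$.*

*Proof.* Choose $\eta$ so that the ratio in A6 lies in $[\frac12,\frac32]$ for $h\le\eta$. Taking $h=\eta$ gives $c_K\le2\eta^{-\nu}$, and hence the first bound. The second follows from $\frac324^{-\nu}<\frac12$. Thus $w\ge\eta/4$, and $\ell(s)+w(s)/2-s\le\bar b$ gives the bound on $\ell$. For the last two claims, let $s\downarrow0$ and use $\ell(s_R)\ge c_-s_R$. ∎

**Proof of Theorem 4.1(ii).** Consider any member with observed law $Q$. Its $a$ and $\alpha$ are fixed by (2). Almost surely on $\{S\le\tau\}$, either $Y=\infty$ or
$$Y\le v(S)\le2\bar b-a+(2-c_-)S\le y_\tau .$$
Hence $p_\tau\le p_+$.

For $F$-a.e. $s$ we have $u(s)\le y_{\max}$, so (1) gives
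$$\ell(s)\ge d_\tau+2(s-\tau).\tag{S1}$$
Also, $\ell(s)>a+c_-\tau$ for $s>\tau$. If $d_\tau<a+c_+\tau$, it follows that $\ell(s)>x_\tau$ for $F$-a.e. $s>\tau$.

If $d_\tau\ge a+c_+\tau$, then $c_+<2$, because $d_\tau<2\tau$. On $(\tau,s_R]$, the inequality (S1) then contradicts $\ell(s)\le a+c_+s$. So $F((\tau,s_R])=0$, and (S1) again gives $\ell(s)>x_\tau$ for $F$-a.e. $s>\tau$.

In both cases, $Y\le x_\tau$ implies $S\le\tau$ almost surely. Hence $p_\tau\ge p_-$. ∎

## S2. Rebuilding the model near the endpoint

For small $\sigma>0$, put $\delta=c_+\sigma$. The *core* $\pi_0$ is the restriction of $\pi$ to $\{0<s\le\sigma,\ y\le\ell(s)+\delta\}$. Since $\ell(\sigma)\le a+\delta$,
$$\pi_0^Y\text{ is carried by }[a,a+2\delta],\qquad Q-\pi_0^Y\text{ is carried by }[\ell(\sigma),\infty].\tag{S2}$$

**Lemma S2.1.** *Fix a weak member and $L'>0$. The following holds for all sufficiently small $\sigma$. Let $N$ be any finite measure on $[\ell(\sigma),a+9\delta]$ that charges $(a+2\delta,\infty)$. Then there are a positive function $f_1$ and a kernel $K_1$ on $(0,\sigma]$ such that*
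$$f_1(s)=L's^\alpha\ \text{ near }0,\qquad\int_0^\sigma K_1(\cdot\mid s)f_1(s)\,ds=\pi_0^Y+N.$$
*The lower edge of $K_1$ is $\ell$, and A2–A4, A6 and NA hold on $(0,\sigma]$.*

*Proof.* The core has latent density $f_0(s)=f(s)K([\ell(s),\ell(s)+\delta]\mid s)$. By Lemma S1.1, for small $\sigma$ we have $0<f_0(s)\le\frac12L's^\alpha$ on $(0,\sigma]$, and $\max(\sigma,a+9\delta)\le\bar b$.

Choose $f_*$ positive on $(0,\sigma/2)$, zero on $[\sigma/2,\sigma]$, equal to $L's^\alpha-f_0(s)$ on a sufficiently short initial interval, and with integral $\|N\|$. Put $f_1=f_0+f_*$ and
$$K_1(\cdot\mid s)=\frac{f(s)\,K(\,\cdot\cap[0,\ell(s)+\delta]\mid s)+f_*(s)\,N/\|N\|}{f_1(s)}.$$
Both stated identities hold. For $s<\sigma/2$, the measure $N$ lies more than $c_-\sigma/2$ above $\ell(s)$. On the strip of that width, $K_1$ therefore equals $(f/f_1)K$ for all $s\in(0,\sigma]$. So the edge is unchanged, and A6 holds with prefactor $c_Kf/f_1$.

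All conditional laws are carried by $[a,a+9\delta]$. This gives A2 and $-\sigma\le m\le a+9\delta$. For $s<\sigma/2$ the upper edge exceeds $a+2\delta$, so $w>\delta$, and $m>0$ near $0$. Hence A3 and A4 hold. On $[\sigma/2,\sigma]$ we have $w\le\delta$. The width is thus not a.e. constant, which gives NA. ∎

## S3. Proof of Theorem 4.1(i)

*Step 1: a monotone ceiling.* If $c_+\le2$, then $v$ is nondecreasing on $[0,s_R]$. If $c_->2$, it is decreasing there. In the remaining case $c_-\le2<c_+$, we pass to a weak member with the same $Q$ and $\alpha$ whose ceiling is nondecreasing near $0$. Define
$$\Phi(s)=\max\Bigl\{s,\ \min\Bigl\{\frac{\ell(s)-a}{c_-},\ \frac{\bar b}2+\frac{\ell(s)-a}{c_+}\Bigr\}\Bigr\}\qquad(s\le s_R),$$
and $\Phi(s)=\max\{s,\Phi(s_R)+(s-s_R)/2\}$ for $s>s_R$. This is an increasing bi-Lipschitz bijection of $[0,\infty)$, with $s\le\Phi(s)\le s+\bar b/2$. Replace $S$ by $\Phi(S)$, assigning the conditional law $K(\cdot\mid s)$ to $\Phi(s)$. This preserves $Q$, A2, A6 and the relaxed A1.

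As a function of $\ell(s)$, each of the three terms in the display has slopes in $[1/c_+,1/c_-]$. So A5 is preserved. Near $0$ we have $\Phi=(\ell-a)/c_-$, and the new edge has slope $c_-\le2$ there.

The offset changes only where $\Phi(s)>s$, and its new value lies in $[\ell(s)-\Phi(s),m(s)]$. If such an $s$ is at most $s_R$, then $\Phi(s)\le\ell(s)+\bar b/2$, since $c_+>1$. If it exceeds $s_R$, then $0<(s-s_R)/2<\Phi(s_R)-s_R\le\bar b/2$. In that case $\Phi(s)\le\Phi(s_R)+\bar b/2\le\ell(s)+\bar b$. The bound $|m|\le\bar b$ is therefore preserved.

*Step 2: changing the scale.* Take $\sigma$ small enough for Lemma S2.1. Require also that $2\sigma<\min(\tau,s_A)$, that $8\delta\le\eta$, and that $f>0$ and the monotonicity of Step 1 hold on $(0,2\sigma]$. Let $N$ and $N'$ be the $Y$-marginals of $\pi$ restricted to
$$\{s\le\sigma,\ \ell(s)+\delta<y\le a+9\delta\}\qquad\text{and}\qquad\{s\le\sigma,\ y>a+9\delta\}.$$
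Lemma S1.1 with $h=8\delta$ shows that $N$ charges $(a+2\delta,\infty)$. Replace the model on $(0,\sigma]$ by the pair $(f_1,K_1)$ of Lemma S2.1. The scale is now $L'$, and it remains to place $N'$.

Write $N'=N'_1+N'_2$. If $c_-\le2$, take $N'_2=0$. If $c_->2$, let $N'_2$ be the part above $v(s_R)$. For every $s\in(\sigma,2\sigma)$, the measure $N'_1$ is then carried by $(a+9\delta,v(s)]$, while $\ell(s)\le a+2\delta$.

Add $\operatorname{Unif}(\sigma,2\sigma)\otimes N'_1$ to the joint measure. The conditional law at such an $s$ becomes proportional to $f(s)K(\cdot\mid s)+N'_1/\sigma$. Its lower edge is unchanged, and on a strip of width $7\delta$ it is a positive multiple of the old law. Its upper edge stays in $[u(s),v(s)]$. Thus A2, A5, A6 and (1) persist. If $c_-\le2$, we have a member with observed law $Q$ and scale $L'$.

*Step 3: the case $c_->2$.* Put $x_R=\ell(s_R)$. Then $s_R<x_R<s_R+\bar b$ and $v(s_R)>x_R$. Let $R$ be the sum of $N'_2$ and the $Y$-marginal of $\pi$ on $\{s>s_R\}$. It is carried by $[x_R,\infty]$. We rebuild the model on $(s_R,\infty)$ so that this part has marginal $R$.

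For $\zeta\in(0,\bar b]$ and $j\ge0$, set
$$B_j=[x_R+j\zeta,\ x_R+(j+1)\zeta),\qquad J_j=B_j+\bar b-\zeta.$$
Use the joint measure $\sum_j\operatorname{Unif}(J_j)\otimes R|_{B_j}$. If $R(B_j)=0$, let the kernel on $J_j$ be the point mass at $\min B_j$. On $(s_R,\min J_0)$, let it be the point mass at $x_R$. The lower edge is nondecreasing, and all offsets lie in $[-\bar b,\bar b]$.

Suppose finally that $R(\{\infty\})>0$. By A2, $F$ charges $\{s>\max(s_A,s_R)\}$, and there $u(s)\ge s-\bar b>s_A-\bar b$. For small $\zeta$, some cell $B_j$ therefore has positive mass above $s_A-\bar b+2\zeta$. Its interval $J_j$ lies beyond $s_A$, and we add the atom at $\infty$ to $R|_{B_j}$. This changes no edge and respects A2. The result is a member with observed law $Q$ and scale $L'$. ∎

## S4. Proof of Theorem 4.1(iii)

Let $q$ be the density of $Q$. Suppose $p_-<1$, so that $x_\tau<y_{\max}$. We have $y_\tau\ge2\tau+2\bar b-(a+c_-\tau)$. By Lemma S1.1 this exceeds $a+c_-\tau$, and it exceeds $y_{\max}$ when $d_\tau\ge a+c_-\tau$. Hence $y_\tau>x_\tau$ and $p_-<p_+$. Now fix $L'>0$ and $p\in(p_-,p_+)$.

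*Step 1: a new edge.* We choose $t\in\{\tau,s_R\}$ and a strictly increasing, piecewise affine map $\lambda_0$ with $\lambda_0(0)=a$. It will satisfy A5, have slope $1$ beyond $s_R$, and be continuous on $(t,\infty)$. With $v_0(s)=2s+2\bar b-\lambda_0(s)$, we require
$$\inf(v_0-\lambda_0)>0,\qquad v_0(t+)-4\bar b<y_{\max},\qquad Q([0,\lambda_0(t+)])<p<Q\bigl([0,\max_{[0,\tau]}v_0]\bigr).\tag{S3}$$

If $d_\tau<a+c_-\tau$, take $t=\tau$ and $\lambda_0$ continuous with slope $c_-$ on $[0,s_R]$. Then $\lambda_0(\tau)=x_\tau$ and $\max_{[0,\tau]}v_0=y_\tau$. Since $\lambda_0\le\ell$ on $[0,s_R]$, Lemma S1.1 gives the first condition in (S3). The second is the inequality $d_\tau<a+c_-\tau$.

Otherwise, $x_\tau=2t-2\bar b-y_{\max}$, where $t=\tau$ if $d_\tau<a+c_+\tau$ and $t=s_R$ if not. As $x_\tau<y_{\max}$, we get $x_\tau<t-\bar b$. Pick $x\in(x_\tau,x_\tau+\bar b)$ with $Q([0,x])<p$, and note that $x<t$. We arrange $\lambda_0(t+)=x$, which gives $v_0(t+)-4\bar b=y_{\max}+x_\tau-x<y_{\max}$.

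- If $t=\tau$, take also $x<a+c_+\tau$. Let $\lambda_0$ be continuous, affine from $a$ to $x$ on $[0,\tau]$, and of slope $c_-$ on $[\tau,s_R]$. Here $c_-\tau<x<\tau$, so $c_-<1$. Thus $s+\bar b-\lambda_0(s)$ is positive at $0$ and $\tau$, and is nondecreasing afterwards. Moreover, $v_0(\tau)>y_{\max}$.
- If $t=s_R$, then $c_+<2$ and $x>a+c_+s_R$. Put $\lambda_0(s)=a+c_-s$ on $[0,s_R]$, and $\lambda_0(s)=x+s-s_R$ beyond. The first condition in (S3) follows from Lemma S1.1 and $x<s_R$. Moreover, $\max_{[0,\tau]}v_0=y_\tau$.

So (S3) holds in every case. Choose $z_1,z_2$ with
$$\lambda_0(t+)<z_1<z_2<\min\bigl(y_{\max},\max_{[0,\tau]}v_0\bigr),\qquad Q([0,z_1])<p<Q([0,z_2]).$$
For small $\sigma$, let $\lambda=\ell$ on $[0,\sigma]$, and $\lambda=\lambda_0+\ell(\sigma)-\lambda_0(\sigma)$ beyond. This edge satisfies A5, and $|\lambda-\lambda_0|\le\delta$. Let $\tilde v(s)=2s+2\bar b-\lambda(s)$. Define $t_0$ by $\lambda(t_0)=a+2\delta$, so that $\sigma<t_0\le2\delta/c_-$.

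Fix $\sigma$ so small that Lemma S2.1 applies, $t_0<\tau$, $\inf(\tilde v-\lambda)>0$, and
$$\max\{a+9\delta,\lambda(t+)\}<z_1,\qquad \max\{\tilde v(t_0),\tilde v(t+)\}-4\bar b<y_{\max},\qquad\sup_{(t_0,\tau)}\tilde v>z_2 .$$
This is possible by (S3), and because $\tilde v(t_0)\to2\bar b-a$ as $\sigma\downarrow0$.

*Step 2: covering the observed values.* Call $s$ *usable* if $\lambda(s)<y_{\max}$ and $\tilde v(s)-4\bar b<y_{\max}$. Let $(r,r')$ be either $(t_0,\tau)$ or $(t,\infty)$. We claim that every finite $y\le y_{\max}$ with $\lambda(r+)<y<\sup_{(r,r')}\tilde v$ lies in $(\lambda(s),\tilde v(s))$ for some usable $s\in(r,r')$.

Points just to the right of $r$ are usable. Let $(r,r^*)\subseteq(r,r')$ be the maximal interval of usable points starting at $r$. The intervals $(\lambda(s),\tilde v(s))$ are nonempty and vary continuously. Their union over $s\in(r,r^*)$ is therefore $(\lambda(r+),\sup_{(r,r^*)}\tilde v)$. If $r^*=r'$, the claim follows. Otherwise $r^*$ is not usable, which forces $\tilde v(r^*)>y_{\max}$, and the claim follows again.

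For such a pair $(s,y)$, continuity provides bounded open intervals $I\ni s$ and $V\ni y$, with $I\subseteq(r,r')$, and a number $\hat u$, such that
$$\sup_I\lambda<\min(\inf V,\hat u),\qquad \sup V\le\inf_I\tilde v,\qquad\sup_I\tilde v-4\bar b\le\hat u\le\min\bigl(\inf_I\tilde v,\ y_{\max}\bigr).\tag{S4}$$
Call $(I,V,\hat u)$ a *lower carrier* if $I\subseteq(t_0,\tau)$, and an *upper carrier* if $I\subseteq(t,\infty)$.

By compactness, the intervals $V$ of finitely many lower carriers cover $[a+9\delta,z_2]$. Likewise, cover each set $[z_1,y_{\max}]\cap[n,n+1]$ using finitely many upper carriers built at points of that set. Enumerate all these carriers as $(I_j,V_j,\hat u_j)$. Since $\tilde v$ is locally bounded, (S4) shows that every bounded set meets only finitely many $I_j$.

*Step 3: edge layers.* The map $\lambda$ is bi-Lipschitz on $I_j$, with values in $(a+2\delta,y_{\max})$. By Lebesgue's differentiation theorem, for a.e. $s\in I_j$,
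$$\nu h^{-\nu}\int_0^hr^\beta q(\lambda(s)+r)\,dr\longrightarrow q(\lambda(s))>0\qquad(h\downarrow0).\tag{S5}$$
The left side is continuous in $h$. Egorov's theorem therefore gives a Borel set $E_j\subseteq I_j$ of positive measure on which the convergence is uniform and the limit is bounded below. For $s\in E_j$, define
$$M_{j,s}(dy)=\varepsilon_j\,(y-\lambda(s))^\beta\,\mathbf 1\{\lambda(s)<y<\hat u_j\}\,Q(dy),\qquad M_j=\int_{E_j}M_{j,s}\,ds .$$
Fix a positive $\varepsilon<\min\{\frac12,\ p-Q([0,z_1]),\ Q([0,z_2])-p\}$. Choose the $\varepsilon_j>0$ so small that $\sum_jM_j\le\varepsilon Q|_{(a+2\delta,\infty)}$. By (S2),
$$R=Q-\pi_0^Y-\sum_jM_j$$
is nonnegative, is carried by $[\ell(\sigma),y_{\max})$, and dominates $Q/2$ above $a+2\delta$.

*Step 4: assembly.* On $[z_1,z_2]$, the function
$$P(z)=\|\pi_0\|+\sum_{j\text{ lower}}\|M_j\|+R([0,z])$$
is continuous and lies within $\varepsilon$ of $Q([0,z])$. Hence $P(z)=p$ for some $z$.

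On $(0,\sigma]$, define the new latent density $f'$ and kernel $K'$ by Lemma S2.1 with $N=R|_{[0,a+9\delta]}$. Split $R|_{(a+9\delta,z]}$ among the lower carriers, and $R|_{(z,\infty)}$ among the upper ones, into measures $R_j$ carried by $V_j$. For $s>\sigma$, put
$$\Lambda_s=\sum_{j:\,s\in E_j}\Bigl(M_{j,s}+\frac{R_j}{\operatorname{Leb}(E_j)}\Bigr),\qquad f'(s)=\|\Lambda_s\| .$$
Let $K'(\cdot\mid s)=\Lambda_s/f'(s)$ where $f'(s)>0$. At all remaining $s$, including $0$, use the $\operatorname{Beta}(\nu,1)$ law rescaled to $[\lambda(s),\tilde v(s)]$.

By construction, $f'$ is a probability density equal to $L's^\alpha$ near $0$. The observed law is $Q$, and the mass of $[0,\tau]$ is $P(z)=p$. The lower edge is $\lambda$, so A5 holds. Lemma S2.1 supplies A4, NA, $m\not\equiv0$, and the other axioms on $(0,\sigma]$.

For $s>\sigma$, (S4) places the upper edge in $[\tilde v(s)-4\bar b,\tilde v(s)]$, which gives A2 and A3. Only finitely many carriers meet $(\sigma,s_R]$. On a strip of fixed width above the edge, each nonzero $\Lambda_s$ with $s\le s_R$ is therefore a positive multiple of $(y-\lambda(s))^\beta Q(dy)$. The uniform convergence in (S5) gives A6 at these $s$. The Beta laws satisfy A6 exactly for $h\le\inf(\tilde v-\lambda)$. Thus $(\alpha,L',p)\in\Psi(Q)$. ∎

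## S5. Proof of Theorem 4.2(i)–(ii)

**Proof of (i).** For $h<c_-s_R$, A5 gives $K([a,a+h]\mid s)=0$ when $s>h/c_-$. By A1,
$$Q([a,a+h])=(L+o(1))\int_0^{s_R}K([a,a+h]\mid s)\,s^\alpha\,ds\qquad(h\downarrow0).$$
The integral is positive, and by (2) it is determined by $K$ and $Q$. Hence so is $L$. ∎

Part (ii) rests on a local statement.

**Lemma S5.1 (Uniqueness at the critical order).** *Let $\varphi\in C^\nu(\mathbb R^2)$ satisfy $\varphi(x,x)>0$ on $[0,d]$. Let $\mu$ be a finite signed measure on $[0,d]$ such that*
$$\int(y-x)_+^\beta\varphi(x,y)\,\mu(dx)=0\qquad\text{for a.e. }y<d.$$
*Then $\mu$ vanishes on $[0,\delta)$ for some $\delta>0$.*

*Proof.* *Step 1: removing the integer part.* Recall that $\nu=k+\kappa$. Replace $\mu(dx)$ by $\varphi(x,x)\mu(dx)$, and set
$$\xi(x,y)=1-\frac{\varphi(x,y)}{\varphi(x,x)},\qquad e(x,y)=\frac{(y-x)_+^\beta\,\xi(x,y)}{\Gamma(\nu)}.$$
The hypothesis becomes $I^\nu\mu=\int e(x,\cdot)\,\mu(dx)$ on $(-\infty,d)$. With $h=y-x$, we have $\xi=h\xi_1$, where $\xi_1=\int_0^1\partial_y\xi(x,x+th)\,dt$.

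For $h>0$, the derivative $\partial_y^ie$ is a linear combination of the terms $h^{\beta-j}\partial_y^{i-j}\xi$ with $0\le j\le i$. When $i<k$, all these terms tend to $0$ as $h\downarrow0$. So $e(x,\cdot)$ is the $k$-fold primitive of $E=\partial_y^ke$, where $E=0$ for $y\le x$.

For $i=k$, the terms with $j<k$ have exponent $\beta-j\ge\kappa$. The term with $j=k$ has coefficient zero if $\kappa=0$, and is a multiple of $h_+^\kappa\xi_1$ otherwise. Hence $E$ is bounded on $[0,d]^2$, and it is jointly $\kappa$-Hölder there if $\kappa>0$. Extension by zero preserves these properties on $[0,\infty)\times(-\infty,d]$. Differentiating $k$ times in the sense of distributions gives
$$I^\kappa\mu=H\quad\text{on }(-\infty,d),\qquad H(y):=\int E(x,y)\,\mu(dx).\tag{S6}$$

If $\kappa=0$, then $\mu$ has density $H$, with $|H(y)|\le C|\mu|([0,y))$. Thus $|\mu|([0,\delta))\le C\delta\,|\mu|([0,\delta))$, and a small $\delta$ finishes the proof. From now on, $0<\kappa<1$.

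*Step 2: inversion.* Put $\theta=\kappa/2$, fix $\delta<d$, and let
$$A=\sup_{y\le\delta,\ t>0}t^{-\theta}|H(y)-H(y-t)|.$$
This is finite, because $H$ is bounded and $\kappa$-Hölder.

Let $\rho_\varepsilon$ be a smooth probability density supported in $(0,\varepsilon)$. Set $\mu_\varepsilon=\mu*\rho_\varepsilon$, $H_\varepsilon=I^\kappa\mu_\varepsilon$ and $\Delta_r(x)=H_\varepsilon(x)-H_\varepsilon(x-r)$. By (S6), $H_\varepsilon=H*\rho_\varepsilon$ on $(-\infty,d)$. Hence $|\Delta_r(x)|\le Ar^\theta$ for $x\le\delta$, and $\Delta_r(x)=0$ for $x\le0$. Marchaud's formula with second differences states that
$$\mu_\varepsilon(x)=\frac1{c_\kappa}\int_0^\infty\frac{\Delta_r(x)-\Delta_r(x-r)}{r^{1+\kappa}}\,dr,\qquad c_\kappa=\int_0^\infty\frac{(1-e^{-r})^2}{r^{1+\kappa}}\,dr.\tag{S7}$$
To verify it, note that $H_\varepsilon$ is bounded and Lipschitz. Both sides are therefore bounded and continuous, and they vanish for $x\le0$. Their Laplace transforms agree, because $I^\kappa$ acts on the transform at $z>0$ as multiplication by $z^{-\kappa}$.

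*Step 3: contraction.* Fix $y\le\delta$ and $t>0$. For $x\ge0$, let $D(x)=E(x,y)-E(x,y-t)$. This function vanishes for $x\ge\delta$. Hölder continuity in each of the two variables gives
$$|D(x)-D(x+r)|\le C\min(r,t)^\kappa .$$
Multiply (S7) by $D$, integrate in $x$, and move one difference onto $D$. The result is
$$\int D\,\mu_\varepsilon\,dx=\frac1{c_\kappa}\int_0^\infty\int_0^\delta\bigl(D(x)-D(x+r)\bigr)\Delta_r(x)\,dx\,\frac{dr}{r^{1+\kappa}}.$$
Its absolute value is at most
$$\frac{C\delta A}{c_\kappa}\int_0^\infty\min(r,t)^\kappa\,r^{\theta-\kappa-1}\,dr=\frac{4C}{\kappa c_\kappa}\,\delta A\,t^\theta .$$
As $\varepsilon\downarrow0$, $\int D\,\mu_\varepsilon\,dx$ tends to $\int D\,d\mu=H(y)-H(y-t)$. Therefore $A\le C'\delta A$, with $C'$ independent of $\delta$. For $\delta<1/C'$ we get $A=0$. Then (S7) shows that every $\mu_\varepsilon$ vanishes on $(-\infty,\delta]$, so $\mu$ vanishes on $[0,\delta)$. ∎

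**Proof of (ii).** Let $\mu$ be the image of $(F-F')|_{[0,T)}$ under the injective map $\ell$. Suppose $\mu\neq0$, and let $x_0=\min\operatorname{supp}\mu<\ell(T)$. Decrease the strip width $d$ so that $x_0+d\le\ell(T)$.

Latent values $s\ge T$ put no mass below $\ell(T)$. Hence $KF=KF'$ gives
$$\int(y-x)_+^\beta\varphi(x,y)\,\mu(dx)=0\qquad\text{for a.e. }y<x_0+d.$$
Apply Lemma S5.1, translated by $x_0$, to the restriction of $\mu$ to $[x_0,x_0+d]$. It shows that $\mu$ vanishes near $x_0$, contradicting $x_0\in\operatorname{supp}\mu$. ∎
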